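# A sharp copy threshold for quantum neural networks with the all-to-all ZZ feature map

Claude

*Autonomous unpublished manuscript*

## Abstract

The ZZ feature map has been credited with giving quantum neural networks a high effective dimension and a low training loss. We determine how much any variational circuit can extract from it as the number of qubits $S$ grows. We consider all-to-all entanglement, a fixed depth $r$, and data consisting of a bounded signal plus Gaussian noise of fixed variance. We prove that $m$ copies of the encoded state, averaged over the data, are within trace distance $q^mS^{-1/2+o(1)}$ of $m$ copies of a Haar-random state, where $q=3,7,17,45,\dots$ for $r=1,2,3,4,\dots$. An explicit pair of Gaussian classes and a test made of single-qubit measurements show that this bound is optimal up to the factor $S^{o(1)}$ wherever it is below one. At the standard depth two there is thus a sharp threshold at $\log_{49}S$ copies. Below it, no measurement has a nonvanishing advantage over guessing on any such data. Above it, the example is classified with vanishing error. In particular, on two balanced classes of such data, every network that reads its class probabilities from one copy has expected cross-entropy at least $\log2-S^{-1/2+o(1)}$, whatever its effective dimension.

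## 1 Introduction

A quantum neural network sees its input only through the state in which that input is encoded. Abbas et al. [1] compared two encodings: a product of single-qubit rotations, and the entangling ZZ feature map of Havlíček et al. [2]. In experiments on at most ten qubits, the entangling map gave a flatter Fisher information spectrum, a higher effective dimension and a lower training loss. They asked why this map behaves so well, and what could be gained from other variational circuits or from intermediate measurements.

Later work identified several obstacles. Global measurements and entangled inputs can cause barren plateaus [3], and quantum kernels can concentrate [4]. These statements concern particular circuits or readouts. Egginger et al. [5] recently showed that the kernel of the all-to-all map is classically simulable on bounded data, by expanding its entangling layers in product operators. This leaves open how much information about the label can be measured in the encoded state.

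Bounds that hold for every readout come from the encoded state averaged over a class. Li et al. [6] proved that, for Gaussian data, this average approaches the maximally mixed state when many layers load independent features. Wang, Tao and Wu [7] treated repeated uploading. In both works the number of encoding layers must grow with the number of qubits, linearly so for entangling circuits. Their bounds are therefore uninformative for the wide and shallow encoding of [1], which has one feature per qubit. Averaged states have also been used to limit amplitude encoding [8] and single-shot classifiers [9], and Casas et al. [10] related poor classification to the randomness of the encoded states.

We find that the all-to-all ZZ feature map hides the label already at constant depth, provided the data carry Gaussian noise of fixed variance. It does so even from joint measurements on several copies, since the encoded states form an approximate state design of order proportional to $\log S$. We determine the leading constant of this order for every fixed depth, and the exponent of the error below it. The phase-state designs of [11, 12] draw on a random function or on independently chosen interactions. Here the only randomness is the noise in the $S$ features. The threshold comes from coincidences among signed sums, and in this respect resembles the subset-sum threshold of Bacon, Childs and van Dam for the dihedral hidden subgroup problem [13].

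Section 2 describes the models. Section 3 states the bound and the matching example, and Section 4 draws the consequences for capacity and training. The main proofs are in the appendices.

## 2 Quantum neural networks

For $x\in\mathbb R^S$, let $L_x=\sum_ix_iZ_i$. The *ZZ feature map* of depth $r$ is

$$|\psi_x\rangle=U_r(x)H^{\otimes S}\cdots U_1(x)H^{\otimes S}|0\rangle^{\otimes S},\qquad U_k(x)=\exp\big(\mathrm iaL_x^2+\mathrm ib_kL_x\big),\tag{1}$$

where $a,b_1,\dots,b_r$ are real, $a\neq0$ and $b_1\neq0$. Since $L_x^2=|x|^2+2\sum_{i<j}x_ix_jZ_iZ_j$, each layer consists of an RZ-gate on every qubit and an RZZ-gate on every pair. The standard depth is $r=2$. Appendix A.1 checks that (1) covers the angle conventions of [1, 2]. The *easy feature map* of [1] is $\bigotimes_i\mathrm{RZ}(x_i)H|0\rangle$.

An *$m$-copy network* is a model

$$p(y|x;\theta)=\langle\psi_x|^{\otimes m}E_y(\theta)|\psi_x\rangle^{\otimes m},\qquad y\in\{0,1\},\tag{2}$$

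where $\{E_0(\theta),E_1(\theta)\}$ is any measurement that does not depend on $x$. The network of [1] has $m=1$. The form (2) allows any variational circuit, ancillas, intermediate measurements, and any adaptive processing of $m$ shots.

## 3 Averaged states and the copy threshold

### 3.1 The averaged state

**Definition 3.1.** A distribution $p$ on $\mathbb R^S$ is *$\sigma$-smooth* if it is a mixture of Gaussians $\mathcal N(\mu,\sigma^2\mathrm{id}_S)$ with $|\mu|_\infty\le\log S$. Its *averaged state* is $\rho_m(p)=\mathbb E_{x\sim p}|\psi_x\rangle\langle\psi_x|^{\otimes m}$.

Any signal in $[-1,1]^S$ becomes $\sigma$-smooth after adding Gaussian noise of variance $\sigma^2$ to each feature. We compare $\rho_m(p)$ with $\rho_m^{\rm Haar}=\Pi/\operatorname{tr}\Pi$, where $\Pi$ projects onto the symmetric subspace of the $m$ copies. For $m=1$ this is the maximally mixed state.

Throughout, $r,a,b_1,\dots,b_r$ and $\sigma>0$ are fixed, and constants may depend on them. We write $q=q_r$, where

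$$q_1=3,\qquad q_2=7,\qquad q_r=2q_{r-1}+2q_{r-2}-3 .$$

### 3.2 A bound for all measurements

**Theorem 3.2 (Design bound).** *For all sufficiently large $S$, every $\sigma$-smooth distribution $p$ and every $m\ge1$,*

$$\tfrac12\big\|\rho_m(p)-\rho_m^{\rm Haar}\big\|_1\le\epsilon_m:=\frac{q^m}{\sqrt S}\,\exp\big((\log S)^{4/5}\big).$$

The proof is in Appendix B.3. The reference state does not depend on $p$, so any two smooth classes are within trace distance $2\epsilon_m$ of each other, even if their distributions barely overlap.

### 3.3 A matching example

Fix real numbers $\nu_0\ne\nu_1$. Under both $p_0$ and $p_1$, let the features be independent Gaussians of variance $\sigma^2$. Under $p_0$ all means equal $\nu_0$. Under $p_1$ the first $\lfloor S/2\rfloor$ means equal $\nu_1$ and the others equal $\nu_0$.

**Theorem 3.3 (Optimality).** *Let $Q=q^m/\sqrt{mS}$. There is a constant $c>0$, which may also depend on $\nu_0$ and $\nu_1$, with the following property. For all sufficiently large $S$ and every $m\geq 1$, some test made of non-adaptive single-qubit Pauli measurements on $|\psi_x\rangle^{\otimes m}$ satisfies*

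$$\mathbb P_{p_1}(\text{output }1)-\mathbb P_{p_0}(\text{output }1)\ge c\min\{1,Q\}.$$

*The left-hand side tends to $1$ if $S\to\infty$ and $Q\to\infty$.*

The proof is in Appendix B.4. Together, the theorems show that the largest trace distance between the averaged states of two $\sigma$-smooth classes is $\min\{1,q^m/\sqrt S\}$, up to a factor $S^{o(1)}$. They also locate the transition.

**Corollary 3.4 (Sharp threshold).** *Let $m_*=\log S/(2\log q)$ and fix $\eta>0$. If $m\le(1-\eta)m_*$, every $m$-copy network has accuracy $\frac12+o(1)$ on every pair of equally likely $\sigma$-smooth classes. If $m\ge(1+\eta)m_*$, some $m$-copy network has accuracy $1-o(1)$ on $p_0,p_1$.*

Here accuracy means the probability that the measured label is correct.

**Remark 3.5 (Origin of the threshold).** Informally, each layer acts as a superposition of product rotations $\bigotimes_i\mathrm e^{\mathrm itx_iZ}$ with $|t|$ of order $\sqrt S$. Given the values of $t$ in all layers and copies, the $m$ qubits that encode $x_i$ oscillate in $x_i$ at $q^m$ frequencies. Each frequency is twice a signed sum of these values. The noise erases every large frequency, so the label survives only if a nontrivial signed sum happens to be small. For each sum this has probability about $S^{-1/2}$. The main work is to control the interference between different values of $t$.

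**Remark 3.6 (Scope).** The results are asymptotic and do not contradict the small experiments of [1]. They do not cover sparse entanglement, features rescaled to shrink with $S$, or densities with sharp edges. Nor do they exclude a classifier that uses many shots to resolve a small bias.

## 4 Consequences for quantum neural networks

### 4.1 Capacity analysis

The Fisher information in [1] is computed under a standard Gaussian prior. Under that prior, no single-copy network retains a nonvanishing correlation with a polynomial of fixed degree.

**Corollary 4.1.** *Let $x$ be standard Gaussian and $f(x)=\langle\psi_x|O|\psi_x\rangle$ for an observable with $\|O\|\le1$. Let $f_k$ be the part of degree $k$ in the Hermite expansion of $f$. Then, uniformly in $O$,*

$$\sum_{k\ge1}4^{-k}\,\mathbb Ef_k^2\le S^{-1+o(1)}.$$

*Proof.* The sum is the variance of $x\mapsto\mathbb E_{x'}f(x/2+\sqrt3x'/2)$, where $x'$ is an independent standard Gaussian. By Theorem 3.2 with $\sigma=\sqrt3/2$, this function is within $2\epsilon_1$ of $2^{-S}\operatorname{tr}O$ whenever $|x|_\infty\le\log S$. The remaining inputs have probability $o(1/S)$. ∎

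The easy feature map, in contrast, yields $f(x)=\sin x_1$ with $O=Y_1$.

### 4.2 Trainability

**Corollary 4.2.** *For two equally likely $\sigma$-smooth classes and $S$ sufficiently large, every $m$-copy network satisfies*

$$\inf_\theta\mathbb E\big[-\log p(y|x;\theta)\big]\ge\log2-2\epsilon_m .$$

*Proof.* Theorem 3.2 gives $\mathbb E\,p(y|x;\theta)\le\frac12\sum_y\operatorname{tr}(E_y\rho_m^{\rm Haar})+\epsilon_m=\frac12+\epsilon_m$. Apply Jensen's inequality. ∎

This passage from trace distance to a loss barrier follows [6, 8]. For $m=1$, a training loss bounded below $\log2$ by a constant can therefore arise at large $S$ only through overfitting.

The easy feature map has no such barrier. A feature with mean $\nu$ gives the averaged Bloch vector $\mathrm e^{-\sigma^2/2}(\cos\nu,\sin\nu,0)$. If $\nu_1-\nu_0\notin2\pi\mathbb Z$, measure the first half of the qubits along the difference of the two Bloch vectors and threshold the mean. By Hoeffding's inequality, this separates $p_0$ from $p_1$ with error $\mathrm e^{-\Omega(S)}$ from one copy.

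## 5 Conclusion

At fixed depth and on smooth data, the all-to-all ZZ feature map needs $(1+o(1))\log S/(2\log q)$ copies before any readout can recover the label, and for some Gaussian classes this number suffices. The low loss reported in [1] therefore cannot be extended to the expected loss of wide networks on such data by improving the variational circuit or raising its effective dimension. The width of the transition remains open, as does the behaviour for growing depth and for other noise distributions.

## A Details of the quantum models

### A.1 Angle conventions

With $\mathrm{RZ}(\varphi)=\mathrm e^{-\mathrm i\varphi Z/2}$, the angles $x_i$ and $x_ix_j$ drawn in [1, Appendix A.1] give $a=-1/4$ and $b_k=-1/2$.

For the angles $(\pi-x_i)(\pi-x_j)$, translate every feature by $\pi$ and apply Definition 3.1 to the translated data. Each layer then has an extra factor $Z^{\otimes S}$. Commuting these factors to the end changes the signs of some $b_k$ and leaves the same fixed Pauli gate on every qubit, which affects none of our statements.

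The convention of [2] gives $a=1/2$ and $b_k=1$ after translation. The text of [1] repeats the diagonal gates without repeating the Hadamard gates. Read literally, this is the case $r=1$ with doubled coefficients.

### A.2 The frequencies of one qubit

For $\alpha\in\mathbb R^r$, let

$$v(\alpha)=\mathrm e^{\mathrm i\alpha_rZ}H\cdots\mathrm e^{\mathrm i\alpha_1Z}H|0\rangle=\sum_{s\in\{\pm1\}^r}\mathrm e^{\mathrm is\cdot\alpha}\phi_s,\qquad\phi_s=\pm2^{-r/2}|s_r\rangle,$$

where basis states are labelled by their $Z$-eigenvalue. Let $(\mathsf x_k,\mathsf y_k,\mathsf z_k)$ be the Bloch vector after $k$ layers.

Let $\mathcal P_k$ be the set of $\varepsilon\in\{0,\pm1\}^k$ with $\varepsilon_1\ne0$ and no two consecutive zeros, and let $\mathcal P_0$ consist of the empty pattern. We call the patterns in $\mathcal V=\mathcal P_r\cup\{0\}$ *visible*.

**Lemma A.1.**

1. *The functions $\mathsf x_k$ and $\mathsf y_k$ are combinations of $\mathrm e^{2\mathrm i\varepsilon\cdot\alpha}$ over the $\varepsilon\in\mathcal P_k$ with $\varepsilon_k\ne0$, and $\mathsf z_k$ is a combination over those with $\varepsilon_k=0$. Each such coefficient has modulus $2^{-|\varepsilon|_1}$. The function $\mathsf x_k-\mathrm i\mathsf y_k$ contains exactly the patterns with $\varepsilon_k=1$.*
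2. *$|\mathcal V|=q$, and at least half of the visible patterns have $\varepsilon_r\ne0$.*
3. *Changing the signs of $\alpha_1,\alpha_3,\alpha_5,\dots$ multiplies $v(\alpha)$ by a fixed Pauli matrix.*

*Proof.* The Bloch vector starts at $(0,0,1)$ and obeys

$$\mathsf x_k-\mathrm i\mathsf y_k=\mathrm e^{2\mathrm i\alpha_k}(\mathsf z_{k-1}+\mathrm i\mathsf y_{k-1}),\qquad\mathsf z_k=\mathsf x_{k-1}.$$

Item 1 follows by induction, because $\mathsf z_{k-1}$ and $\mathsf y_{k-1}$ have disjoint sets of patterns. For $k\ge2$, there are $2|\mathcal P_{k-1}|$ patterns with $\varepsilon_k\ne0$ and $2|\mathcal P_{k-2}|$ with $\varepsilon_k=0$. Together with $|\mathcal P_1|=2$, this gives item 2. For item 3, insert $Z$ in front of $|0\rangle$ and commute it through the circuit. ∎

### A.3 Expansion in product states

Let $N=rm$. We split $t\in\mathbb R^N$ into *blocks* $t^1,\dots,t^m\in\mathbb R^r$, and let $b\in\mathbb R^N$ have every block equal to $(b_1,\dots,b_r)$. For scalar $x$, set

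$$V_t(x)=\bigotimes_{j=1}^mv(xt^j)=\sum_{s\in\{\pm1\}^N}\mathrm e^{\mathrm ix\,s\cdot t}\phi_s,\qquad\phi_s=\bigotimes_j\phi_{s^j}.$$

Let $\mathcal G$ be the group generated by the permutations of blocks and by the sign change of Lemma A.1(3) in any one block. For $g\in\mathcal G$ we have $V_{gt}=P_gV_t$ with a fixed unitary $P_g$. If $g$ only permutes blocks, $P_g$ permutes the copies.

Group together the $m$ qubits that encode $x_i$. Inserting the computational basis at every layer gives

$$|\psi_x\rangle^{\otimes m}=\sum_{s_1,\dots,s_S\in\{\pm1\}^N}\mathrm e^{\mathrm ia|\ell|^2+\mathrm ib\cdot\ell}\bigotimes_i\phi_{s_i},\qquad\ell=\sum_ix_is_i .$$

We use the Hubbard–Stratonovich transformation [14], a discrete form of which was applied to this feature map in [5]. Let

$$w(t)=(-4\pi\mathrm ia)^{-N/2}\exp\Big(-\frac{\mathrm i|t-b|^2}{4a}\Big),\qquad\tau=b+2a\ell .$$

For integrable $G$, write $\tilde G=\mathrm e^{-\mathrm ia\Delta}G$, where $\mathrm e^{\zeta\Delta}$ is convolution with $(4\pi\zeta)^{-N/2}\mathrm e^{-|t|^2/4\zeta}$. Completing the square gives

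$$\Psi_G(x):=\int G(t)w(t)\bigotimes_iV_t(x_i)\,\mathrm dt=\sum_{s_1,\dots,s_S}\mathrm e^{\mathrm ia|\ell|^2+\mathrm ib\cdot\ell}\,\tilde G(\tau)\bigotimes_i\phi_{s_i}.\tag{3}$$

## B Properties of the averaged state

By convexity it suffices to treat independent features $x_i\sim\mathcal N(\mu_i,\sigma^2)$ with $|\mu_i|\le\log S$. All estimates are uniform in $\mu$. We take $S$ large and assume $q^m\le S^{3/5}$, so that $N=O(\log S)$. Both main proofs reduce to this range. The letters $c,C$ denote positive constants.

We use the scales

$$\Lambda=(\log S)^2,\qquad\Gamma=\exp\sqrt{\log S},\qquad K=\lceil(\log S)^{3/4}\rceil .$$

A quantity is *negligible* if it is $O(\exp(-c(\log S)^{5/4}))$. It remains so when multiplied by $\exp(O(\log S\log\log S))$. Also, $\mathrm e^{C\Lambda-c\Lambda^2}$ is negligible. The sign $\approx$ means equality up to a negligible error, in trace norm for operators.

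Let $\mathcal R$ be the set of nonzero $n\in\mathbb Z^N$ with $|n|_\infty\le2^r$ and at most $K$ blocks outside $\mathcal V$. Let $\mathcal R_0\subset\mathcal R$ consist of those $n$ that have at most $K$ nonzero blocks and satisfy $n^j_r=0$ for all $j$. Then

$$|\mathcal R_0|\le(Cm)^K,\qquad|\mathcal R|\le q^m(Cm)^K.\tag{4}$$

A point $t$ with $|t|_\infty\le\Lambda\sqrt S$ is *generic* if $|n\cdot t|\ge\Gamma$ for all $n\in\mathcal R_0$. It is *non-resonant* if this holds for all $n\in\mathcal R$. Both properties are invariant under $\mathcal G$.

### B.1 Interference between product states

Let $\chi_i(\omega)=\mathbb E\,\mathrm e^{\mathrm i\omega x_i}=\mathrm e^{\mathrm i\mu_i\omega-\sigma^2\omega^2/2}$, and define

$$M_i(t,t')=\mathbb E\,V_t(x_i)V_{t'}(x_i)^\dagger,\qquad D_i(u)=\sum_s\chi_i(s\cdot u)\,\phi_s\phi_s^\dagger .$$

Both have trace norm at most one. At least half of all $s$ satisfy $|s\cdot u|\ge|u|_\infty$. Hence there is $\delta=C\Lambda/\sqrt S$ such that

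$$\|D_i(u)\|_1\le1-2\Lambda^2/S\qquad\text{whenever }|u|_\infty>\delta.\tag{5}$$

We fix $i$ in this subsection and drop it from the notation.

**Lemma B.1.**

1. *If $t$ is non-resonant, $|u|_\infty\le\Gamma^{1/2}$, and $|u^j_k|\le\Gamma^{-1/4}$ for all $j$ and all $k<r$, then $M(t,t-u)\approx D(u)$.*
2. *If $t$ is generic and $|u|_\infty\le\Gamma^{-1/4}$, then $\operatorname{tr}M(t,t-u)\approx\operatorname{tr}D(u)$.*

*Proof.* Expand

$$v(\alpha)v(\alpha-\beta)^\dagger=\sum_{\varepsilon\in\{0,\pm1\}^r}\mathrm e^{2\mathrm i\varepsilon\cdot\alpha}B_\varepsilon(\beta),\qquad B_\varepsilon(\beta)=\sum_{s-s'=2\varepsilon}\mathrm e^{\mathrm is'\cdot\beta}\phi_s\phi_{s'}^\dagger .$$

Then $\|B_\varepsilon\|_1\le1$, and

$$M(t,t-u)=\sum_{\varepsilon\in\{0,\pm1\}^N}\mathbb E\Big[\mathrm e^{2\mathrm ix\,\varepsilon\cdot t}\bigotimes_jB_{\varepsilon^j}(xu^j)\Big].$$

The term $\varepsilon=0$ is $D(u)$. There are $3^N=S^{O(1)}$ terms, so it suffices to show that each other term is negligible.

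If $\varepsilon\ne0$ has at most $K$ invisible blocks, all its frequencies $2\varepsilon\cdot t+s'\cdot u$ have modulus at least $\Gamma$. The term is then at most $\mathrm e^{-\sigma^2\Gamma^2/2}$.

For an invisible block pattern, Lemma A.1 gives $B_\varepsilon(0,\dots,0,\beta_r)=B_\varepsilon(0)\mathrm e^{\mathrm i\beta_rZ}=0$. Therefore $\|B_\varepsilon(\beta)\|_1\le\sum_{k<r}|\beta_k|$. A term with more than $K$ invisible blocks is thus at most

$$\mathbb E\big(r|x|\Gamma^{-1/4}\big)^K\le\big(\Lambda\Gamma^{-1/4}\big)^K,$$

which is negligible. This proves item 1.

For item 2, $\operatorname{tr}B_\varepsilon(\beta)$ is a Fourier coefficient of $\langle v(\alpha-\beta),v(\alpha)\rangle$. This function does not depend on $\alpha_r$ and is within $|\beta|_1$ of $1$. So the coefficient vanishes if $\varepsilon_r\ne0$, and has modulus at most $|\beta|_1$ if $\varepsilon\ne0$. Repeat the argument with nonzero blocks in place of invisible ones. ∎

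The next lemma lets us recover frequencies from an approximate identity.

**Lemma B.2.** *Let $f=\sum_ld_l\mathrm e^{\mathrm i\omega_lx}$ and $f'=\sum_ld'_l\mathrm e^{\mathrm i\omega'_lx}$ have equally many terms, with coefficients in a Hilbert space whose norms sum to at most $S^2$. Suppose that the $\omega_l$ are at least $\Gamma$ apart and that $\|d_l\|\ge\Lambda\eta$ for all $l$, where $\eta\ge1/S$. Suppose also that*

$$\|\mathbb E(f-f')\mathrm e^{-\mathrm i\xi x}\|\le\eta$$

*for every $\xi$ within $\Lambda$ of some $\omega_l$. Then the terms can be paired bijectively so that partners $(d,\omega)$ and $(d',\omega')$ satisfy*

$$|\omega-\omega'|\le C\sqrt{\eta/\|d\|},\qquad\big|\|d\|-\|d'\|\big|\le2\eta,\qquad\|d-\chi(\omega'-\omega)d'\|\le2\eta .$$

*Proof.* We have $\mathbb Ef\mathrm e^{-\mathrm i\xi x}=\sum_ld_l\chi(\omega_l-\xi)$, and similarly for $f'$. Frequencies farther than $\Lambda$ from $\xi$ contribute at most $\eta$ in total. Taking $\xi=\omega_l$ shows that some frequency of $f'$ lies within $\Lambda$ of $\omega_l$. By separation and counting, this defines a bijection.

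For partners, taking $\xi=\omega$ and $\xi=\omega'$ gives

$$\|d-\chi(\omega'-\omega)d'\|\le2\eta,\qquad\|\chi(\omega-\omega')d-d'\|\le2\eta .$$

These imply $\big|\|d\|-\|d'\|\big|\le2\eta$ and $(1-|\chi(\omega-\omega')|)(\|d\|+\|d'\|)\le4\eta$. The bound on $|\omega-\omega'|$ follows. ∎

We can now show that only nearby or symmetric points interfere. No genericity is assumed of $t'$.

**Lemma B.3.**

1. *If $t$ is generic, $t'\in\mathbb R^N$ and $|\operatorname{tr}M(t,t')|>1-\Lambda^2/S$, then $|t-t'|_\infty\le\delta$.*
2. *If $t$ is non-resonant, $|t'|_\infty\le\Lambda S$ and $\|M(t,t')\|_1>1-\Lambda^2/S$, then $|t-gt'|_\infty\le\delta$ for some $g\in\mathcal G$.*

*Proof.* Replacing $t'$ by $gt'$ preserves $\|M\|_1$. By (5), it therefore suffices to show that $u=t-t'$ meets the conditions of Lemma B.1, after such a replacement in the case of item 2.

*Item 1.* Fix a block $j$. The hypothesis gives $\mathbb E|\langle v(xt'^j),v(xt^j)\rangle|\ge1-\Lambda^2/S$. The two final Bloch vectors thus have expected distance at most $\eta_r=3\Lambda/\sqrt S$.

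Suppose that their expected distance after $k$ layers is at most $\eta_k\le S^{-c}$. The function $\mathsf x_k-\mathrm i\mathsf y_k$ has frequencies

$$2t^j_k+2\sum_{l<k}\varepsilon_lt^j_l,\qquad\varepsilon\in\mathcal P_{k-1}.$$

They are separated because $t$ is generic, and their mean is $2t^j_k$. Lemma B.2 gives $|u^j_k|\le C\sqrt{\eta_k}$. Undoing layer $k$ increases the expected distance by at most $2|u_k^j|\,\mathbb E|x|$, so we may take $\eta_{k-1}=C\Lambda\sqrt{\eta_k}$. After $r$ steps, $|u|_\infty\le S^{-c}\le\Gamma^{-1/4}$.

*Item 2.* By duality for the trace norm, there is a unitary $W$ such that $f=V_{t'}-WV_t$ satisfies

$$\|f\|_2:=(\mathbb E\|f(x)\|^2)^{1/2}\le2\Lambda/\sqrt S.\tag{6}$$

*Case $r=1$.* All patterns are visible, so the frequencies $s\cdot t$ of $WV_t$ are separated. Its coefficients have norm $2^{-m/2}\ge S^{-3/10}$. Lemma B.2 pairs the numbers $s\cdot t$ with the numbers $s\cdot t'$, in increasing order and to within $1$.

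Using $\mathcal G$, we may assume that the coordinates of both $t$ and $t'$ are nonnegative and increasing. Subtracting the smallest frequency and halving shows that the subset sums of $t$ and $t'$ are also paired in order, to within $1$.

Suppose that $|t^j-t'^j|\le1$ for all $j<k$. By separation, each subset of $\{1,\dots,k-1\}$ is paired with itself. The smallest remaining sums are $t^k$ and $t'^k$, so these are partners. By induction, $|u|_\infty\le1$.

*Case $r\ge2$.* We compare the Berry connections of the two curves. With a dot denoting $\mathrm d/\mathrm dx$, the relations $\mathsf z_1=0$ and $\mathsf z_{k+1}=\mathsf x_k$ give

$$A_t(x):=-\mathrm i\langle V_t,\dot V_t\rangle=\sum_{j=1}^m\sum_{k=1}^{r-1}t^j_{k+1}\,\mathsf x_k(xt^j).$$

We claim that

$$|\mathbb E(A_{t'}-A_t)\mathrm e^{-\mathrm i\xi x}|\le\Lambda^4\qquad\text{for }|\xi|\le3N\Lambda\sqrt S.\tag{7}$$

Write $V=WV_t$. Then

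$$\mathrm i(A_{t'}-A_t)=\langle f,\dot V\rangle-\langle\dot V,f\rangle+\tfrac{\mathrm d}{\mathrm dx}\langle V,f\rangle+\langle f,\dot f\rangle .$$

We have $\|\dot V\|\le N\Lambda\sqrt S$. By (6) and Gaussian integration by parts, the first three terms contribute $O(N\Lambda^2)$ to (7).

For the last term, the frequencies of $f$ are bounded by $\kappa=N\Lambda S$. The interpolation formula of M. Riesz [15, Chapter 11] states that every such exponential sum satisfies

$$\dot f(x)=\kappa\sum_{n\in\mathbb Z}\frac{4(-1)^n}{\pi^2(2n+1)^2}f(x+h_n),\qquad h_n=\frac{(2n+1)\pi}{2\kappa}.$$

The absolute values of the weights sum to one. A shift by at most $1/\Lambda$ changes the Gaussian density by a bounded factor on $|x-\mu|\le\Lambda$. So $\|f(\cdot+h_n)\|_2\le C\Lambda/\sqrt S$ when $|h_n|\le1/\Lambda$. The other shifts have total weight $O(\Lambda/\kappa)$, and $\|f\|\le2$ everywhere. Hence $\|\dot f\|_2\le C\kappa\Lambda/\sqrt S+C\Lambda$, and $\mathbb E|\langle f,\dot f\rangle|=O(N\Lambda^3)$. This proves (7).

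By Lemma A.1, the terms of $A_t$ are indexed by $(j,k,\varepsilon)$ with $k<r$, $\varepsilon\in\mathcal P_k$ and $\varepsilon_k\ne0$. Such a term has frequency $2\sum_{l\le k}\varepsilon_lt^j_l$. Its coefficient is $t^j_{k+1}$ times a number of modulus $2^{-|\varepsilon|_1}$ that depends only on $\varepsilon$. Non-resonance separates the frequencies and bounds the coefficient moduli below by $2^{-r}\Gamma$.

Apply Lemma B.2 with $\eta=\Lambda^4$. Partners have frequencies within $\Gamma^{-1/3}$, coefficient moduli within $2\Lambda^4$, and coefficient ratio $1+o(1)$.

Consider the term of frequency $2t^j_1$, whose modulus is $|t^j_2|/2$. By non-resonance, only the two terms $(j,1,\pm1)$ of $A_t$ have modulus within $4\Lambda^4$ of this value. A term of $A_{t'}$ with $k\ge2$ shares its modulus with at least three others, obtained by changing signs in $\varepsilon$. The partner must therefore have $k=1$, and its frequency is $\pm2t'^{j'}_1$ for some $j'$. The map $j\mapsto j'$ is injective, since the numbers $|t^j_1|$ are separated.

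After replacing $t'$ by some $gt'$, we thus have $|u^j_1|\le\Gamma^{-1/3}$ for all $j$. Apply the pairing to this new $t'$. Suppose that $k<r$ and $|u^j_l|\le2^r\Lambda^4$ for all $l\le k$. The two terms indexed by $(j,k,(1,\dots,1))$ have frequencies within $\Gamma/2$, so they are partners. Their frequencies give

$$|u^j_1+\dots+u^j_k|\le\Gamma^{-1/3}.$$

Their coefficients show that $t^j_{k+1}$ and $t'^j_{k+1}$ have the same sign, and then that $|u^j_{k+1}|\le2^r\Lambda^4$. By induction, $|u^j_k|\le2\Gamma^{-1/3}$ for $k<r$ and $|u^j_r|\le2^r\Lambda^4$. These bounds meet the conditions of Lemma B.1. ∎

### B.2 Truncating the expansion

From now on, let $s_1,\dots,s_S$ be uniform random sign vectors, independent of each other and of $x$. Then $\tau=b+2a\sum_ix_is_i$ is a random vector. Let $z$ be the string of the $Sm$ last-layer signs, which is uniformly distributed. The computation that gave (3) also gives, for real $G$ and $G'$,

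$$\iint G(t)G'(t')w(t)\overline{w(t')}\bigotimes_iD_i(t-t')\,\mathrm dt\,\mathrm dt'=\mathbb E\Big[\tilde G(\tau)\overline{\tilde G'(\tau)}\,|z\rangle\langle z|\Big].\tag{8}$$

The same integral with $M_i(t,t')$ in place of $D_i(t-t')$ equals $\mathbb E\,\Psi_G\Psi_{G'}^\dagger$.

Call the signs *regular* if $\|\sum_is_is_i^{\mathsf T}-S\,\mathrm{id}\|\le S^{3/4}$. By Hoeffding's inequality, this fails with probability at most $2N^2\mathrm e^{-\sqrt S/(2N^2)}$. Given regular signs, $\tau$ is Gaussian with covariance

$$4a^2\sigma^2S\big(\mathrm{id}+O(S^{-1/4})\big).\tag{9}$$

In that case $n\cdot\tau$ has density at most $C/\sqrt S$ for every nonzero integer vector $n$. For linearly independent integer vectors $n,n'$, the pair $(n\cdot\tau,n'\cdot\tau)$ has density at most $C/S$, because their Gram determinant is at least one. Finally, the coordinates of $\tau-b$ are subgaussian with variance proxy $O(S\log^2S)$, so $\mathbb P(|\tau|_\infty>\Lambda\sqrt S/2)$ is negligible.

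**Lemma B.4.** *Let $\Omega\subset\mathbb R^N$ be bounded and measurable, let $h\in[\Lambda^{-2},\Lambda]$, and put $G=\mathrm e^{h^2\Delta}\mathbf 1_\Omega$. Then*

$$\mathbb E\,\tilde G(\tau)=\mathbb P(\tau\in\Omega)+O(\Lambda^5/S),\qquad\mathbb E|\tilde G(\tau)|^2\le\mathbb P(\tau\in\Omega)+O(\Lambda^5/S).$$

*Proof.* We have $\tilde G=\mathrm e^{\zeta\Delta}\mathbf 1_\Omega$ with $\zeta=h^2-\mathrm ia$. Thus $|\tilde G|\le(|\zeta|/h^2)^{N/2}$, and irregular signs contribute negligibly. Condition on regular signs.

For the first claim, move $\mathrm e^{\zeta\Delta}$ onto the density of $\tau$. In an eigenbasis of the covariance, this adds $2\zeta$ to each of the $N$ variances. Each one-dimensional factor changes by $O(|\zeta|/S)$ in $L^1$, so the product changes by $O(N|\zeta|/S)$.

For the second claim we use a weighted energy estimate, of the kind standard for heat kernels. The density is proportional to $\mathrm e^{-\mathcal H}$, where $\mathcal H$ is a quadratic form centred at the mean and $|\nabla\mathcal H|^2\le C\mathcal H/S$. For $0<\vartheta\le1$, put

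$$F=\mathrm e^{\vartheta\zeta\Delta}\mathbf 1_\Omega,\qquad\lambda=\frac{C|\zeta|^2}{h^2S}=O(\Lambda^4/S),\qquad\beta=1-\lambda+\lambda\vartheta .$$

Integration by parts and the inequality of arithmetic and geometric means give

$$\frac{\mathrm d}{\mathrm d\vartheta}\int\mathrm e^{-\beta\mathcal H}|F|^2\le\int\mathrm e^{-\beta\mathcal H}\Big(-\lambda\mathcal H|F|^2-2h^2|\nabla F|^2+2|\zeta||\nabla\mathcal H||F||\nabla F|\Big)\le0 .$$

Since $F\to\mathbf 1_\Omega$ in $L^2$ as $\vartheta\to0$, we conclude that

$$\mathbb E|\tilde G(\tau)|^2\le\mathbb E\big[\mathrm e^{\lambda\mathcal H(\tau)}\mathbf 1_\Omega(\tau)\big]\le\mathbb P(\tau\in\Omega)+(1-\lambda)^{-N/2}-1.\qquad∎$$

To represent the untruncated state, let $G_0=\mathrm e^{\Lambda^2\Delta}\mathbf 1_{\Omega_0}$ with $\Omega_0=[-\Lambda S/2,\Lambda S/2]^N$. Then $\tilde G_0$ is the product over all coordinates of one function $f_0$. From the convolution kernel, $|f_0|\le2$ everywhere and $|f_0-1|\le\mathrm e^{-S}$ on $[-\Lambda S/4,\Lambda S/4]$.

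By (3), $\Psi_{G_0}$ arises from $|\psi_x\rangle^{\otimes m}$ by replacing each $U_k$ with $U_kf_0(b_k+2aL_x)$. All arguments of $f_0$ lie in the above interval when $|x|_1\le2S\log S$, which fails with probability at most $\mathrm e^{-S}$. Hence

$$\mathbb E\|\Psi_{G_0}-\psi_x^{\otimes m}\|^2+\mathbb E|\tilde G_0(\tau)-1|^2\le\mathrm e^{-S/2}.\tag{10}$$

For $\Omega$ and $h$ as in Lemma B.4, let $\Omega^+$ be the set of points within distance $h\Lambda$ of $\Omega$ in the supremum norm.

**Lemma B.5.** *In the setting of Lemma B.4, suppose that every point of $\Omega^+$ is generic. Then*

$$\mathbb E\langle\psi_x^{\otimes m},\Psi_G\rangle=\mathbb P(\tau\in\Omega)+O(\Lambda^5/S),\qquad\mathbb E\|\Psi_G\|^2\le\mathbb P(\tau\in\Omega)+O(\Lambda^5/S).$$

*Proof.* For $G'\in\{G,G_0\}$, we compare $\operatorname{tr}\mathbb E\,\Psi_G\Psi_{G'}^\dagger$ with the trace of (8). The quantities $\int G$, $\int G'$ and $|w|$ are at most $\mathrm e^{C\Lambda}$. Split the domain into three parts.

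- For $t\notin\Omega^+$, the total mass of $G$ is at most $2N\mathrm e^{-\Lambda^2/4}|\Omega|$.
- For $t\in\Omega^+$ and $|t-t'|_\infty>\delta$, both products of traces have modulus at most $\mathrm e^{-\Lambda^2}$, by Lemma B.3(1) and (5).
- For $t\in\Omega^+$ and $|t-t'|_\infty\le\delta$, the two products differ negligibly by Lemma B.1(2). This region has volume at most $(C\Lambda^2)^N$, while $|w|^2\le C^N$ and $0\le G,G'\le1$.

Thus $\mathbb E\langle\Psi_{G'},\Psi_G\rangle\approx\mathbb E[\tilde G(\tau)\overline{\tilde G'(\tau)}]$. Conclude with (10) and Lemma B.4. ∎

### B.3 Proof of Theorem 3.2

We may assume $q^m\le\sqrt S$, as the bound is otherwise trivial. Take $h=\Lambda$ and

$$\Omega=\big\{t:\ |t|_\infty\le\Lambda\sqrt S/2,\ \ |n\cdot t|\ge2\Gamma\text{ for all }n\in\mathcal R\big\}.$$

Every point of $\Omega^+$ is non-resonant, and $G=\mathrm e^{h^2\Delta}\mathbf 1_\Omega$ is invariant under $\mathcal G$. Put $\Xi=\psi_x^{\otimes m}-\Psi_G$. Lemma B.5, a union bound and (4) give

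$$\mathbb E\|\Xi\|^2\le\mathbb P(\tau\notin\Omega)+O(\Lambda^5/S)\le\frac{C\Gamma(Cm)^Kq^m}{\sqrt S}\le\frac{\epsilon_m}2.\tag{11}$$

We claim that, for $G'\in\{G,G_0\}$,

$$\mathbb E\,\Psi_G\Psi_{G'}^\dagger\approx m!\;\mathbb E\Big[\tilde G(\tau)\overline{\tilde G'(\tau)}\,|z\rangle\langle z|\Big]\,\Pi.\tag{12}$$

As in Lemma B.5, we may restrict the double integral to $t\in\Omega^+$ and $|t'|_\infty\le\Lambda S$. By Lemma B.3(2), we may further restrict it to $t'=g(t-u)$ with $g\in\mathcal G$ and $|u|_\infty\le\delta$. These regions are disjoint, because non-resonance gives $|t-gt|_\infty\ge\Gamma$ for $g\ne1$.

On each region, Lemma B.1(1) gives $M_i(t,t')=M_i(t,t-u)P_g^\dagger\approx D_i(u)P_g^\dagger$. The total volume is at most $m!\,2^m(C\Lambda^2)^N$, so this replacement has a negligible effect. Extending the integral over $t$ back to $\mathbb R^N$, we obtain $\mathbb E\,\Psi_G\Psi_{G'}^\dagger\approx\sum_gT_g\,(P_g^\dagger)^{\otimes S}$, where

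$$T_g=\int_{|u|_\infty\le\delta}\Big(\int G(t)G'(t-u)\,w(t)\overline{w(g(t-u))}\,\mathrm dt\Big)\bigotimes_iD_i(u)\,\mathrm du .$$

Suppose that $g$ changes a sign. Up to a factor of modulus $|w|^2$, the inner integral is the Fourier transform of $G(t)G'(t-u)$ at

$$\xi=\frac{g^{-1}b-b+u}{2a}.$$

Since $b_1\ne0$, we have $|\xi|\ge c$. Both $G$ and $G'$ are indicator functions smoothed by $\mathrm e^{\Lambda^2\Delta}$, and $|\xi'|^2+|\xi-\xi'|^2\ge|\xi|^2/2$ for all $\xi'$. The convolution theorem, Cauchy–Schwarz and Plancherel therefore bound the transform by $\mathrm e^{-\Lambda^2|\xi|^2/2}\big(\int G\int G'\big)^{1/2}$. So these terms are negligible.

If $g$ only permutes blocks, then $w\circ g=w$, and $T_g$ agrees with (8) up to a negligible error by (5). The operators $(P_g^\dagger)^{\otimes S}$ for these $g$ sum to $m!\,\Pi$. This proves (12).

Now write $\psi=\psi_x^{\otimes m}$ and use the identity

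$$\psi\psi^\dagger=\Xi\,\Xi^\dagger+\Psi_G\psi^\dagger+\psi\Psi_G^\dagger-\Psi_G\Psi_G^\dagger .$$

Take expectations, multiply by $\Pi$ on both sides, and apply (10) and (12). Since $2\operatorname{Re}\tilde G-|\tilde G|^2=1-|1-\tilde G|^2$ and $z$ is uniform,

$$\rho_m(p)\approx\frac{m!}{2^{Sm}}\Pi+\Pi\,\mathbb E[\Xi\,\Xi^\dagger]\,\Pi-m!\,\Pi\,\mathbb E\big[|1-\tilde G(\tau)|^2|z\rangle\langle z|\big]\Pi .$$

The first term differs negligibly from $\rho_m^{\rm Haar}$, because $\operatorname{tr}\Pi=\binom{2^S+m-1}m$. The subtracted term is positive semidefinite. Hence the positive part of $\rho_m(p)-\rho_m^{\rm Haar}$ has trace at most $\mathbb E\|\Xi\|^2$ plus a negligible error. That trace equals the trace distance, so (11) completes the proof. ∎

### B.4 Proof of Theorem 3.3

The quantity $Q$ increases with $m$, by a factor of at most $q$ per step. If $Q>\log S$, discard copies until $Q\in[q^{-1}\log S,\log S]$. We may thus assume $Q\le\log S$, so that $q^m\le S^{1/2+o(1)}$.

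Let $\chi^{(y)}$ be the characteristic function of $\mathcal N(\nu_y,\sigma^2)$. Fix a compact interval $I$ of positive length and $c_0>0$ such that $|\chi^{(1)}(2\omega)-\chi^{(0)}(2\omega)|\ge c_0$ on a neighbourhood $I'$ of $I$. Put $\eta=c_02^{-N-1}$.

**The test.** Let $\mathcal B=\{X,Y\}$ if $r=1$, and $\mathcal B=\{X,Y,Z\}$ otherwise. In each half of the features, choose disjoint groups of size $n_0=\lfloor S/(2|\mathcal B|^m)\rfloor$, one for each $P\in\mathcal B^m$. For every feature in group $P$, measure its qubit in copy $j$ in the basis $P_j$.

For each $P$ and each $J\subset\{1,\dots,m\}$, multiply the outcomes of the copies in $J$ and average over the group. Output $1$ if, for some $(P,J)$, the averages in the two halves differ by more than $\eta$.

We have $|\mathcal B|4^r<q^2$. For $r=1,2$ this reads $8<9$ and $48<49$, and it persists because $q_{r+1}\ge2q_r$. Consequently $n_0\eta^2\ge S^c$.

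**The class $p_0$.** The averaged state is invariant under exchanging any feature with its counterpart in the other half. For fixed $(P,J)$, the $n_0$ differences of outcome products therefore have independent symmetric signs, given their moduli. By Hoeffding's inequality, the test outputs $1$ with probability at most $2\cdot6^m\mathrm e^{-n_0\eta^2/8}$, which is negligible.

**Revealing points.** From here on, let $x\sim p_1$. Let $\mathcal W$ be the set of $\varepsilon\in\mathcal V^m$ with $\varepsilon^j_r\ne0$ for some $j$. For $\varepsilon\in\mathcal W$, let $\mathcal W_\varepsilon$ be the set of $\varepsilon'\in\mathcal V^m\setminus\{\pm\varepsilon\}$ whose nonzero blocks occupy the same positions as those of $\varepsilon$. Then

$$|\mathcal W_\varepsilon|\le(q-1)^m\le S^{1/2-c}.$$

Call $t$ *revealing* if some $\varepsilon\in\mathcal W$ satisfies $\varepsilon\cdot t\in I'$ and $|\varepsilon'\cdot t|\ge\Gamma$ for all $\varepsilon'\in\mathcal W_\varepsilon$.

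Run the test on $\bigotimes_iV_t(x_i)$ for a revealing $t$. Let $J$ index the nonzero blocks of $\varepsilon$. For $j\in J$, take $P_j=X$ if $\varepsilon^j_r\ne0$ and $P_j=Z$ otherwise; the latter occurs only for $r\ge2$. By Lemma A.1, the expected averages in the two halves differ by

$$2\operatorname{Re}\Big[d\cdot(\chi^{(1)}-\chi^{(0)})(2\varepsilon\cdot t)\Big]+\text{negligible},\qquad|d|\ge2^{-N}.$$

Replacing one $X$ by $Y$ multiplies $d$ by $\pm\mathrm i$. For one of the two choices, the difference therefore has modulus at least $2\eta$. The features are independent, so the test outputs $0$ with probability at most $2\mathrm e^{-n_0\eta^2/8}$.

**Passing to the encoded state.** Let $\Omega$ be the set of $t$ with $|t|_\infty\le\Lambda\sqrt S/2$ for which some $\varepsilon\in\mathcal W$ satisfies

$$\varepsilon\cdot t\in I,\qquad|n\cdot t|\ge2\Gamma\quad\text{for all }n\in\mathcal R_0\cup\mathcal W_\varepsilon .$$

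Take $h=\Lambda^{-2}$. Since $Nh\Lambda\to0$, every point of $\Omega^+$ is generic and revealing. Let $E_1$ be the projector for output $1$. Minkowski's inequality in (3), with the tail bound for $G$ outside $\Omega^+$, shows that $\mathbb E\|(1-E_1)\Psi_G\|^2$ is negligible. By Cauchy–Schwarz,

$$|\mathbb E\langle\psi_x^{\otimes m},\Psi_G\rangle|\le\big(\mathbb P_{p_1}(\text{output }1)\;\mathbb E\|\Psi_G\|^2\big)^{1/2}+\text{negligible}.$$

Lemma B.5 now gives $\mathbb P_{p_1}(\text{output }1)\ge\mathbb P(\tau\in\Omega)-O(\Lambda^5/S)$.

Every $n\in\mathcal R_0\cup\mathcal W_\varepsilon$ is linearly independent of $\varepsilon$. Given regular signs, the probability that $\varepsilon\cdot\tau\in I$ and $|n\cdot\tau|<2\Gamma$ is thus $O(\Gamma/S)$. Summed over $\varepsilon$ and $n$, this is at most $QS^{-c}$. Since $Q\ge S^{-1/2}$, we obtain

$$\mathbb P_{p_1}(\text{output }1)\ge\mathbb P\big(\varepsilon\cdot\tau\in I\text{ for some }\varepsilon\in\mathcal W\big)-O(QS^{-c}).\tag{13}$$

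**Existence of a resonance.** Let $\bar\tau=b+2a\sum_i\mu_is_i$ be the mean of $\tau$ given the signs. Its coordinates are independent and have fourth moments $O(S^2)$, as the means $\mu_i$ are now bounded. By Chebyshev's inequality, $|\bar\tau|^2\le CNS$ with probability at least $1-1/(2N)$. Condition on regular signs with this property.

Let $\mathcal E\subset\mathcal W$ consist of the patterns that have $\varepsilon^j_r\ne0$ in at least $m/2$ blocks and satisfy $|\varepsilon\cdot\bar\tau|\le2|\bar\tau|$. For uniform $\varepsilon\in\mathcal V^m$, the first condition holds with probability at least $1/2$, by Lemma A.1(2). The second holds with probability at least $3/4$, because symmetry under sign changes gives $\mathbb E(\varepsilon\cdot\bar\tau)^2\le|\bar\tau|^2$. Hence $|\mathcal E|\ge q^m/4$.

For $\varepsilon\in\mathcal E$, the Gaussian $\varepsilon\cdot\tau$ has variance of order $mS$ and mean $O(\sqrt{mS})$. So $\pi_\varepsilon=\mathbb P(\varepsilon\cdot\tau\in I)$ is of order $(mS)^{-1/2}$. The number $R$ of $\varepsilon\in\mathcal E$ with $\varepsilon\cdot\tau\in I$ thus has mean of order $Q$.

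Consider $\varepsilon,\varepsilon'\in\mathcal E$ with $\varepsilon'\ne\pm\varepsilon$. By (9), the correlation coefficient $\gamma$ of $\varepsilon\cdot\tau$ and $\varepsilon'\cdot\tau$ satisfies $|\gamma|\le2|\varepsilon\cdot\varepsilon'|/m+O(S^{-1/4})$.

- If $|\varepsilon\cdot\varepsilon'|\le m/5$, then $|\gamma|\le1/2$. The interval $I$ lies within a bounded number of standard deviations of both means, so the joint probability is at most $(1+C|\gamma|)\pi_\varepsilon\pi_{\varepsilon'}$.
- In all cases, the joint probability is at most $C/S\le Cm\,\pi_\varepsilon\pi_{\varepsilon'}$.

For independent uniform patterns in $\mathcal V^m$, the product $\varepsilon\cdot\varepsilon'$ is a sum of $m$ independent, bounded, centred terms. Thus $\mathbb E|\varepsilon\cdot\varepsilon'|\le C\sqrt m$ and $\mathbb P(|\varepsilon\cdot\varepsilon'|>m/5)\le2\mathrm e^{-cm}$. Summing over pairs gives

$$\mathbb ER^2\le2\,\mathbb ER+(1+C/\sqrt m)(\mathbb ER)^2,$$

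and therefore

$$\mathbb P(R>0)\ge\frac{(\mathbb ER)^2}{\mathbb ER^2}\ge\Big(1+\frac C{\sqrt m}+\frac CQ\Big)^{-1}.$$

After removing the conditioning, the probability on the right of (13) is at least $c\min\{1,Q\}$. If $Q\to\infty$, then $m\to\infty$ and this probability tends to one. The error in (13) is $o(\min\{1,Q\})$ because $Q\le\log S$. Together with the bound for $p_0$, this proves the theorem. ∎

## References

[1] A. Abbas, D. Sutter, C. Zoufal, A. Lucchi, A. Figalli and S. Woerner. The power of quantum neural networks. arXiv:2011.00027, 2020.

[2] V. Havlíček, A. D. Córcoles, K. Temme, A. W. Harrow, A. Kandala, J. M. Chow and J. M. Gambetta. Supervised learning with quantum-enhanced feature spaces. *Nature* 567, 209–212, 2019.

[3] S. Thanasilp, S. Wang, N. A. Nghiem, P. J. Coles and M. Cerezo. Subtleties in the trainability of quantum machine learning models. arXiv:2110.14753, 2021.

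[4] S. Thanasilp, S. Wang, M. Cerezo and Z. Holmes. Exponential concentration in quantum kernel methods. arXiv:2208.11060, 2022.

[5] S. Egginger, A. Mandl, R. Kueng and J. Kofler. Efficient classical simulation of quantum kernels based on instantaneous quantum polynomial embeddings. arXiv:2612.25597, 2026.

[6] G. Li, R. Ye, X. Zhao and X. Wang. Concentration of data encoding in parameterized quantum circuits. arXiv:2206.08273, 2022.

[7] X. Wang, H.-X. Tao and R.-B. Wu. Predictive performance of deep quantum data re-uploading models. arXiv:2505.20337, 2025.

[8] X. Wang, Y. Wang, B. Qi and R. Wu. Limitations of amplitude encoding on quantum classification. arXiv:2503.01545, 2025.

[9] E. Recio-Armengol, J. Eisert and J. J. Meyer. Single-shot quantum machine learning. arXiv:2406.13812, 2024.

[10] B. Casas, X. Bonet-Monroig and A. Pérez-Salinas. The role of data-induced randomness in quantum machine learning classification tasks. arXiv:2411.19281, 2024.

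[11] Z. Brakerski and O. Shmueli. (Pseudo) random quantum states with binary phase. arXiv:1906.10611, 2019.

[12] J. Bostanci, J. Haferkamp, D. Hangleiter and A. Poremba. Efficient quantum pseudorandomness from Hamiltonian phase states. arXiv:2410.08073, 2024.

[13] D. Bacon, A. M. Childs and W. van Dam. Optimal measurements for the dihedral hidden subgroup problem. *Chicago Journal of Theoretical Computer Science*, 2006.

[14] J. Hubbard. Calculation of partition functions. *Physical Review Letters* 3, 77–78, 1959.

[15] R. P. Boas. *Entire Functions*. Academic Press, 1954.
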